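# Exact Worst-Case Bounds for Estimators of Discrete Distributions on Large Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unknown distribution on $K$ symbols is to be estimated, by a distribution, from $n$ independent samples. We determine the smallest worst-case $L_1$ error at failure probability $\delta$ up to a factor $1+o(1)$ as $K\to\infty$, uniformly in $n$ and in $\delta\le 1/2$. This gives the number of samples to the same precision for every target error bounded away from 2. The answer is a single-letter formula for a perturbed Poisson channel. The maximum likelihood estimator is asymptotically optimal if $n/K\to\infty$. If $n$ is proportional to $K$ and $\log(1/\delta)=O(K)$, then neither it nor the posterior mean of any symmetric Dirichlet prior is, but Bayes estimators of one explicit prior on integer partitions are. For the expected error in this regime, an asymptotically least favorable prior consists of normalized independent weights whose law is discrete with infinitely many atoms. For large ratios $n/K$, the Dirichlet parameter $\sqrt{n/(2\pi K)}$ is the best one to second order, and it recovers the fraction $\sqrt{2/\pi}$ of the possible gain over maximum likelihood.**

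## I. Introduction

Consider a set $\mathcal X$ of $K$ symbols and an unknown distribution $P$ on it, with probability mass function $p$. We observe an i.i.d. sample of size $n$, in which $x$ occurs $N_x$ times. An *estimator* $\hat P$ is a possibly randomized map from samples to distributions on $\mathcal X$. Its error is $L_1(\hat P,P)=\sum_x|\hat p(x)-p(x)|$.

The standard Bayesian estimator is the posterior mean $\hat P_a$ under a symmetric Dirichlet prior,
$$\hat p_a(x)=\frac{N_x+a}{n+Ka}.\tag{1}$$
The value $a=0$ gives the maximum likelihood (ML) estimator. Other common values are $1$ (Laplace), $1/2$ (Jeffreys), $1/K$ (Perks) and $\sqrt n/K$, which is minimax for the squared $L_2$ error [2].

Schober [1] asked how many samples these estimators need when the prior may be wrong. He showed that slightly more than $K^{3/2}$ suffice for constant $a$, and slightly more than $K$ for the last two choices. He also showed that for constant $a$ the worst-case error does not vanish if $n$ is proportional to $K$. This leaves open how large the unavoidable error is, and which prior attains it.

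The order of magnitude is known: a small error $\epsilon$ at failure probability $\delta$ takes $\Theta((K+\log(1/\delta))/\epsilon^2)$ samples [3]. Tail bounds for the ML estimator are given in [4], [5]. For fixed $K$ the minimax expected error is asymptotic to $\sqrt{2(K-1)/(\pi n)}$ [6], [7]. For $n/K\to\lambda$ with $\lambda$ large, [6] places it between about $(\sqrt e/8)\lambda^{-1/2}$ and $\lambda^{-1/2}$. Valiant and Valiant [8] match, up to $o(1)$ in expectation, an oracle that knows $P$ up to relabeling, but do not evaluate the worst case. To our knowledge neither the minimax expected error nor the optimal error exponent has been determined for $n$ proportional to $K$.

We determine both, by one formula that holds for all sample sizes and all $\delta\le1/2$ as $K\to\infty$. We then give a prior that attains the optimum for $n$ proportional to $K$, and show that no estimator (1) does. For finite $n/K$ the formula is variational. We give no rate for the $o(1)$ terms and do not address computation.

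Several ideas come from earlier work. Reducing a minimax expected loss to a scalar Bayes problem appears in [9] for normal means and in [10] for relative entropy. Our upper bound combines Csiszár's conditioning argument [11] with counting integer partitions, as in [12]. The change of measure in the lower bound is classical [13], as is proving discreteness of a least favorable prior by analyticity [14].

Section II states the results. Section III contains the remaining proofs.

## II. Main Results

Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and $\sim$ means that the ratio tends to 1. Define
$$r_\delta(\hat P)=\inf\Big\{\epsilon:\ \sup_P\Pr[L_1(\hat P,P)>\epsilon]\le\delta\Big\},$$
$$r^*(n,K,\delta)=\inf_{\hat P}r_\delta(\hat P),\qquad R^*(n,K)=\inf_{\hat P}\sup_P\mathbb E\,L_1(\hat P,P).$$
Let $n^*(K,\epsilon,\delta)$ be the least $n$ with $r^*\le\epsilon$.

A *pair* $(\Theta,Y)$ consists of integrable random variables $\Theta\ge0$ and $Y\in\{0,1,2,\dots\}$. They stand for $np(x)$ and $N_x$ at a random symbol. Put
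$$J(\Theta,Y)=\mathbb E\,D\big(P_{Y|\Theta}\,\|\,\mathrm{Poi}(\Theta)\big),$$
$$m(\Theta,Y)=\inf\{\mathbb E|\Theta-d(Y)|:\ d\ge0,\ \mathbb E\,d(Y)=\mathbb E\Theta\}.$$
For $\lambda>0$ and $\beta\ge0$, let $\mathcal P(\lambda,\beta)$ be the set of pairs with $\mathbb E\Theta=\mathbb EY=\lambda$ and $J\le\beta$. Our formula is
$$\rho(\lambda,\beta)=\frac1\lambda\sup_{\mathcal P(\lambda,\beta)}m(\Theta,Y).\tag{2}$$
It is continuous and strictly decreasing in $\lambda$ (Section III-A). It gives a bound at every finite sample size.

**Proposition 1.** *For all $n$, $K$ and $b\ge0$ there is an estimator such that, for every $P$,*
$$\Pr\big[L_1(\hat P,P)>\rho(n/K,b)\big]\le\exp(4\sqrt n-Kb).$$

To describe $\rho$ for large $\lambda$, let $Z$ be standard normal with distribution function $\Phi$, and let $\mathrm{kl}$ be the binary relative entropy. Set
$$\Lambda(\sigma)=\log\mathbb Ee^{\sigma|Z|}=\frac{\sigma^2}2+\log(2\Phi(\sigma)),\qquad \psi(\beta)=\inf_{\sigma>0}\frac{\beta+\Lambda(\sigma)}{\sigma},$$
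$$V(r)=\max\{2(\tau'-\tau):\ \mathrm{kl}(\tau\|\tau')\le r\}.$$
The function $\psi$ is continuous, $\psi(0)=\sqrt{2/\pi}$, and $\psi(\beta)^2\sim2\beta$ at infinity. The function $V$ is the sharp form of Pinsker's inequality [15]. It is concave, increases strictly to 2, and satisfies $V(r)\sim\sqrt{2r}$ at zero.

**Theorem 1.** *Let $K\to\infty$, and let $n\ge1$ and $\delta\in(0,1/2]$ depend on $K$ in any way. With $\lambda=n/K$ and $\beta=\log(1/\delta)/K$,*
$$r^*(n,K,\delta)\sim\rho(\lambda,\beta),\qquad R^*(n,K)\sim\rho(\lambda,0).$$
*If $\lambda\to\infty$, the ML estimator attains both asymptotically, and*
$$\rho(\lambda,\beta)\sim V\!\left(\frac{\psi(\beta)^2}{2\lambda}\right).\tag{3}$$

**Corollary 1.** *Let $K\to\infty$ and $\delta\le1/2$, and let $\epsilon\in(0,2)$ stay bounded away from 2. Then $n^*\sim K\lambda^*$, where $\lambda^*$ solves $\rho(\lambda^*,\beta)=\epsilon$. If also $\epsilon\to0$, then*
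$$n^*(K,\epsilon,\delta)\sim\frac K{\epsilon^2}\,\psi\!\left(\frac{\log(1/\delta)}K\right)^2 .$$

Next we define the *partition prior*, which depends only on $K$. Draw an integer $M\ge1$ with probability $1/(M(M+1))$. Draw a uniform partition of $M$ into at most $K$ parts, assign the parts to the symbols by a uniform permutation, and divide by $M$.

Let $\tilde P_\epsilon$ be the Bayes estimator for the loss $I(L_1>\epsilon)$, that is, the center of a closed $\epsilon$-ball of largest posterior mass. To break ties symmetrically, relabel the symbols at random, apply a fixed selection, and undo the relabeling.

**Theorem 2.** *There is an absolute constant $C$ such that, for $n\ge\sqrt K$ and $\epsilon>0$,*
$$\sup_P\Pr\big[L_1(\tilde P_\epsilon,P)>\epsilon+2(K/n^2)^{1/3}\big]\le e^{C(nK)^{1/3}}\inf_{\hat P}\sup_P\Pr[L_1(\hat P,P)>\epsilon].$$
*In particular, let $K\to\infty$ with $\epsilon\in(0,2)$ fixed, $\delta\le1/2$ and $\log(1/\delta)=O(K)$. Then $\tilde P_{\epsilon-K^{-1/4}}$ achieves $r_\delta\le\epsilon$ with $(1+o(1))\,n^*$ samples.*

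*Proof:* Let $M_0=\lceil(nK)^{2/3}\rceil\ge K$. Given $P$, put $M=\sum_x\lceil M_0p(x)\rceil\le M_0+K$ and $q(x)=\lceil M_0p(x)\rceil/M$. Then $p\le(1+K/M_0)q$. Hence $L_1(P,Q)\le2K/M_0$, and any sample is at most $e^{nK/M_0}$ times as likely under $P$ as under $Q$.

The integer $M$ has at most $\exp(\pi\sqrt{2M/3})$ partitions. So the relabelings of $Q$ have total prior mass at least $e^{-O(\sqrt{M_0})}$. The failure probability of $\tilde P_\epsilon$ is the same at all of them, and its prior average is at most the minimax failure probability. This proves the inequality.

For the second claim, fix $\eta>0$ and take $n=\lceil(1+\eta)K\lambda^*\rceil$. By continuity and strict monotonicity there is $\gamma>0$ with $\rho(n/K,\beta+\gamma)\le\epsilon-K^{-1/4}$ for large $K$. Proposition 1 and the inequality then bound the failure probability by $\delta e^{-\gamma K+O(K^{2/3})}\le\delta$. ∎

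For the squared $L_2$ error a Dirichlet prior is least favorable [2]. It consists of normalized gamma weights. The weights for the $L_1$ error are of a different kind.

**Theorem 3.** *For every $\lambda>0$ the supremum defining $\rho(\lambda,0)$ is attained. For every maximizer, the support of $\Theta$ is infinite and has no finite accumulation point. If $P$ is obtained by normalizing $K$ independent copies of $\Theta$, the Bayes risk in $L_1$ tends to $\rho(\lambda,0)$ as $K\to\infty$ with $n/K\to\lambda$.*

If all the weights vanish, $P$ may be chosen arbitrarily. Finally we turn to the estimators (1).

**Theorem 4.** *For every $\lambda\in(0,\infty)$ and $\beta\in[0,\infty)$ there is $\Delta>0$ with the following property. If $K\to\infty$, $n/K\to\lambda$, $\delta\le1/2$ and $\log(1/\delta)/K\to\beta$, then*
$$\liminf\ \inf_{a\ge0}r_\delta(\hat P_a)\ge\rho(\lambda,\beta)+\Delta .$$
*The same holds for the worst-case expected error, with $\beta=0$.*

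**Theorem 5.** *Let first $K\to\infty$ with $n/K\to\lambda$, and then $\lambda\to\infty$. The worst-case expected errors have the form*
$$\sqrt{\frac2{\pi\lambda}}\left(1-\frac{g+o(1)}{\sqrt\lambda}\right),$$
*with $g$ as in Table I. No choice of $a$ gives $g>1/\sqrt{2\pi}$.*

| Estimator | $g$ |
|---|---|
| $\hat P_a$ with $a$ fixed (ML, Jeffreys, Laplace) | $0$ |
| $\hat P_a$ with $a=\sqrt{n/(2\pi K)}$ | $1/\sqrt{2\pi}$ |
| Minimax estimator | $1/2$ |

TABLE I. Gain over maximum likelihood in the worst case.

## III. Proofs

Section III-A studies $\rho$. The upper and lower bounds are proved in III-B and III-C and combined in III-D. Theorems 3, 4 and 5 are proved in III-E to III-G. We write $\mathbb E_\theta$ when $Y\sim\mathrm{Poi}(\theta)$, and $\mathrm{poi}(y;\theta)$ for the Poisson probabilities. Throughout, $c=\sqrt{2/\pi}$.

### A. Properties of $\rho$

A *triple* is a pair together with a variable $B\in\{0,1\}$ that is independent of $Y$. If $\mathbb E\Theta=\lambda$, we put $\tau=\Pr[B=1]$ and $\tau'=\mathbb E[B\Theta]/\lambda$. Then $\mathrm{Cov}(B,\Theta)=\lambda(\tau'-\tau)$.

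**Lemma 1.** *We have $m(\Theta,Y)=\max 2\,\mathrm{Cov}(B,\Theta)$ over all triples extending the pair. The maximum is attained with $0<\tau<1$, and the infimum defining $m$ is attained.*

*Proof:* For every admissible $d$,
$$\mathbb E|\Theta-d(Y)|\ge\mathbb E(2B-1)(\Theta-d(Y))=2\,\mathrm{Cov}(B,\Theta).\tag{4}$$
Write $\Theta=Q_Y(U)$, where $Q_y$ is the conditional quantile function and $U$ is uniform and independent of $Y$. The function $u\mapsto\mathbb EQ_Y(u)$ is nondecreasing with integral $\mathbb E\Theta$. So some $u\in(0,1)$ has $\mathbb EQ_Y(u-)\le\mathbb E\Theta\le\mathbb EQ_Y(u+)$. A convex combination $d(y)$ of $Q_y(u-)$ and $Q_y(u+)$ is then admissible. It gives equality in (4) with $B=I(U>u)$. ∎

The functional $J$ is convex in the joint law. A mixture of triples with the same $\tau$ is a triple, and the covariance $\mathbb E(B-\tau)\Theta$ is linear under such mixing. To *pad with $\theta$ at weight $\eta$* means to mix in, with weight $\eta$, the triple with $\Theta=\theta$, $Y\sim\mathrm{Poi}(\theta)$ and $B$ independent. The new pair satisfies
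$$J_{\rm new}\le(1-\eta)J,\qquad m_{\rm new}\ge(1-\eta)m.\tag{5}$$

**Lemma 2.** *Let $(\Theta,Y)\in\mathcal P(\lambda,\beta)$, and let $S$ take finitely many values. Put $u_i=\mathbb E[Y;S=i]/\lambda$ and $v_i=\mathbb E[\Theta;S=i]/\lambda$. Then $\lambda D(u\|v)\le\beta+H(S)$.*

*Proof:* We have $\mathbb ED(P_{Y|\Theta,S}\|\mathrm{Poi}(\Theta))=J+I(Y;S|\Theta)\le\beta+H(S)$. A law with mean $z$ has relative entropy at least $z\log(z/\theta)-z+\theta$ from $\mathrm{Poi}(\theta)$. The linear terms cancel on averaging. Now apply the log-sum inequality on each event $\{S=i\}$. ∎

Taking $S=B$ gives
$$\lambda\,\mathrm{kl}(\tau\|\tau')\le\beta+H(B).\tag{6}$$
Taking $S=I(A)\,\mathrm{sign}(\Theta-Y)$ for an event $A$, Pinsker's inequality gives
$$\mathbb E[|\Theta-Y|;A]\le\sqrt{2\lambda(\beta+H(S))},\tag{7}$$
where $H(S)\to0$ as $\Pr[A]\to0$.

**Lemma 3.**

1. *We have $\rho>0$, $\rho\ge2-4\sqrt\lambda$, and $V(\beta/\lambda)\le\rho\le V((\beta+\log2)/\lambda)<2$.*
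2. *Along a sequence of triples approaching the supremum (2), every limit point of $(\tau,\tau')$ satisfies $0<\tau<\tau'<1$.*
3. *The function $\rho$ is jointly continuous and strictly decreasing in $\lambda$. The function $\lambda\rho$ is nondecreasing in $\lambda$.*

*Proof:* 1) If $\Theta$ takes two positive values and $J=0$, then $\Theta$ is not a function of $Y$. Hence $\rho>0$.

For $\lambda\le1$, let $\Theta=\sqrt\lambda$ with probability $\sqrt\lambda$ and $\Theta=0$ otherwise, with $J=0$. For admissible $d$, the events $Y\ge1$ and $Y=0$ each contribute at most $\lambda^{3/2}$ to $\mathbb E\min(\Theta,d(Y))$. Hence $\rho\ge2-4\sqrt\lambda$.

The upper bound is (6). For the remaining bound, let $0<\tau<\tau'<1$, let $Y\sim\mathrm{Poi}(\lambda)$ be independent of $B$, and set
$$\Theta=\lambda\Big(\frac{\tau'}\tau B+\frac{1-\tau'}{1-\tau}(1-B)\Big).\tag{8}$$
Then $J=\lambda\,\mathrm{kl}(\tau\|\tau')$ and $m\ge2\lambda(\tau'-\tau)$.

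2) A limit point satisfies (6) and $\tau'-\tau=\rho/2>0$, so $\tau'<1$. Suppose $\tau=0$. Then $\mathrm{kl}(0\|\tau')\le\beta/\lambda$. Since $u\mapsto\mathrm{kl}(u\|u+\tau')$ has derivative $-\infty$ at 0, we get $V(\beta/\lambda)>2\tau'=\rho$. This contradicts part 1.

3) Padding with a large $\theta$ at vanishing weight shows that $\lambda\rho$ is nondecreasing.

Next let $\lambda'<\lambda$. Take a sequence as in part 2 along which $(\tau,\tau')$ converges. Fix $t\in(0,\lambda')$ with $e^{-t}>\lim\tau'$. Consider the pair with $J=0$ in which $\Theta=t$ with probability $\tau$ and $\Theta=0$ otherwise. Since $\Pr[\Theta=t|Y=0]\le\tau$, it extends to a triple with the same $\tau$ in which $B=1$ on $\{\Theta=t,Y=0\}$. Its covariance divided by its mean is at least $e^{-t}-\tau$, which in the limit exceeds $\rho(\lambda,\beta)/2$. Mix it into the sequence so that the mean becomes $\lambda'$. Its share of the mean stays bounded away from zero, so $\rho(\lambda',\beta)>\rho(\lambda,\beta)$.

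These two monotonicity properties give continuity in $\lambda$, uniformly in $\beta$. Padding with $\theta=\lambda$ gives $\rho(\lambda,(1-\eta)\beta)\ge(1-\eta)\rho(\lambda,\beta)$, and hence continuity in $\beta>0$.

It remains to treat $\beta=0$. For a rule $d\ge0$ and $T>0$, put $d_T(y)=\min(d(y),2T)$ if $y\le T$, and $d_T(y)=y$ otherwise. Let $A_T=\{Y>T\text{ or }\Theta>2T\}$. For any further count $Y'$ and either sign, checking cases gives
$$(\Theta-d_T(Y))_\pm\le(\Theta-d(Y'))_\pm+2|\Theta-Y|I(A_T)+2T\,I(Y\ne Y').\tag{9}$$
Raising or scaling down $d_T$ until it is admissible shows that $m(\Theta,Y)\le2\max_\pm\mathbb E(\Theta-d_T(Y))_\pm$. With $d$ optimal for $(\Theta,Y')$ we obtain
$$m(\Theta,Y)\le m(\Theta,Y')+4\,\mathbb E[|\Theta-Y|;A_T]+4T\Pr[Y\ne Y'].\tag{10}$$
For $(\Theta,Y)\in\mathcal P(\lambda,\beta)$, Pinsker's inequality provides $Y'$ with $(\Theta,Y')\in\mathcal P(\lambda,0)$ and $\Pr[Y\neq Y']\le\sqrt\beta$. Also $\Pr[A_T]\le2\lambda/T$. Apply (7), let $\beta\to0$, and then let $T\to\infty$. ∎

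### B. Proof of Proposition 1

We use Fan's minimax theorem [16]. It states that $\min_u\sup_vF=\sup_v\min_uF$ if $F$ is convex and continuous in $u$ on a compact convex set, and concave in $v$ on a convex set.

Let $\lambda=n/K$ and $\rho=\rho(\lambda,b)$. Let $\nu$ be the empirical distribution of the $K$ counts, which has mean $\lambda$. The laws in $\mathcal P(\lambda,b)$ with $Y\sim\nu$ form a convex set $\mathcal P_\nu$. The rules $d\ge0$ on the support of $\nu$ with $\sum_y\nu(y)d(y)=\lambda$ form a compact convex set. So one of these rules, $d_\nu$, satisfies
$$\mathbb E|\Theta-d_\nu(Y)|\le\lambda\rho\quad\text{on all of }\mathcal P_\nu.\tag{11}$$
If $\mathcal P_\nu$ is empty, any of them will do. Our estimator is $\hat p(x)=d_\nu(N_x)/n$.

Fix $P$ and a value of $\nu$. Let $A$ be the event that this value occurs and the error exceeds $\rho$, and suppose $\Pr[A]>0$. Let $N'$ have the law of the count vector given $A$. Let $X$ be an independent uniform symbol, and put $\Theta=np(X)$ and $Y=N'_X$.

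Then $Y\sim\nu$, $\mathbb E\Theta=\lambda$, and the inequality in (11) fails. Therefore $J(\Theta,Y)>b$. By convexity and the chain rule,
$$Kb<\sum_xD\big(N'_x\|\mathrm{Poi}(np(x))\big)\le D\Big(N'\,\Big\|\prod_x\mathrm{Poi}(np(x))\Big)=\log\frac1{\Pr[A]\,\mathrm{poi}(n;n)}.$$
The last step holds because the multinomial law is the Poisson product conditioned on the total $n$.

Thus $\Pr[A]\le e\sqrt n\,e^{-Kb}$. Each value of $\nu$ corresponds to a partition of $n$, so there are at most $\exp(\pi\sqrt{2n/3})$ values. Summing over them proves the claim. ∎

### C. Lower Bounds

**Lemma 4.** *In the setting of Theorem 1, fix $\eta>0$. For each $K$ take a pair with $m>0$ and $\mathbb E\Theta=\mathbb EY=\mu\ge(1+\eta)\lambda$. Assume that $(\Theta-\mu)/m$ and $Y/\mu$ are uniformly integrable as $K$ varies. Assume also that either $J=0$, or $J\le(1-\eta)\beta$ and $\delta\to0$. Then $r^*\ge(1-o(1))m/\mu$. If $J=0$, the same holds for $R^*$.*

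*Proof:* Under a law $\mathbb Q$, let $(\Theta_x,Y_x)_{x\in\mathcal X}$ be independent copies of the pair. Under $\mathbb P$, keep the law of the $\Theta_x$ and let the $Y_x$ be independent $\mathrm{Poi}(\Theta_x)$. Then $D(\mathbb Q\|\mathbb P)=KJ$.

Let $P$ be the normalized vector $(\Theta_x)$. If $\sum Y_x\ge n$, list $Y_x$ copies of each $x$ in random order and give the first $n$ to the estimator. Otherwise let $\hat P$ be uniform. Under $\mathbb P$, given the $\Theta_x$ and a total of at least $n$, the estimator receives an i.i.d. sample from $P$.

We bound the error under $\mathbb Q$. Put $W_x=\Theta_x-\mu$ and $w_x=K\mu\hat p(x)-\mu$, so that $\sum w_x=0$. Then
$$K\mu\,L_1(\hat P,P)\ge\sum_x|W_x-w_x|-\Big|\sum_xW_x\Big|.\tag{12}$$
By the weak law of large numbers, the last term is $o(Km)$ in probability, and $\sum Y_x\ge n$ with probability tending to 1.

Condition on the $Y_x$ and on $\hat P$. The $W_x$ remain independent. Take $B$ optimal in Lemma 1. Since $B$ is independent of $Y$ and $\sum w_x=0$, the conditional mean of $\sum|W_x-w_x|$ is at least
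$$\sum_x\mathbb E[(2B_x-1)W_x\mid Y_x].$$
This is a sum of i.i.d. terms with mean $m$, and it equals $Km(1+o(1))$ in probability.

Moreover $\big||W_x-w_x|-|w_x|\big|\le|W_x|$. Truncating at $Tm$, the expected deviation of $\sum|W_x-w_x|$ from its conditional mean is at most
$$Tm\sqrt K+2K\,\mathbb E[|W_x|;|W_x|>Tm].$$
For $T=K^{1/4}$ this is $o(Km)$. So for fixed $\gamma>0$, the event
$$A=\Big\{\sum Y_x\ge n,\ L_1(\hat P,P)>(1-\gamma)m/\mu\Big\}$$
has $\mathbb Q[A]\to1$.

If $J=0$, then $\mathbb P[A]\to1$. Otherwise data processing gives $KJ\ge\mathbb Q[A]\log(1/\mathbb P[A])-\log2$, so $\mathbb P[A]>\delta$ for large $K$. The worst-case failure probability is at least $\mathbb P[A]$. ∎

We also need a bound for gamma weights.

**Lemma 5.** *Let $\Theta$ be gamma distributed with mean $\mu$ and shape $a\in[1,\mu]$, and let $J=0$. Every rule $d$ satisfies*
$$\mathbb E|\Theta-d(Y)|\ge\frac{c\mu}{\sqrt{\mu+a}}\Big(1-\frac1{8a}-O(a^{-3/2})\Big)-O(a^{-1/2}).$$

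*Proof:* The posterior is gamma with shape $a+Y$ and rate $1+a/\mu$. A gamma variable with shape $k\ge1$ and rate 1 has median $z\in(k-1/3,k)$ [17]. Its mean distance from $z$ is $2z^ke^{-z}/\Gamma(k)=c\sqrt k+O(k^{-1/2})$.

The variable $X=(a+Y)/(a+\mu)$ has mean 1, variance at most $1/a$, and fourth central moment $O(a^{-2})$. Now use $\sqrt X\ge1+(X-1)/2-(X-1)^2/8-O(|X-1|^3)$. ∎

### D. Proofs of Theorem 1 and Corollary 1

Passing to subsequences, we may assume that $\lambda\to\lambda_0$ and $\beta\to\beta_0$, and that $\beta/\lambda$ converges, all in $[0,\infty]$. The claim about $R^*$ is treated together with $\delta=1/2$, for which $\beta_0=0$. Any pair as in Lemma 4 also gives $\rho(\lambda,\beta)\ge m/\mu$, by monotonicity.

*1) $0<\lambda_0<\infty$ and $\beta_0<\infty$.* Proposition 1 gives
$$r^*\le\rho\Big(\lambda,\beta+\frac{4\sqrt n}K\Big),\qquad R^*\le\rho\Big(\lambda,\frac{4\sqrt n+\log K}K\Big)+\frac2K.$$
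The upper bounds follow by continuity. For the lower bounds, take a nearly optimal pair in $\mathcal P(\lambda_0,\beta_0)$ and pad it with $2\lambda_0$ at weight $2\eta$. By (5), Lemma 4 applies to this fixed pair. Let $\eta\to0$.

*2) $\lambda_0=0$, or $\lambda_0<\infty$ and $\beta_0=\infty$.* Here $\rho\to2$ by Lemma 3. The minimax errors are nonincreasing in $n$ and $\delta$. Comparison with case 1 shows that they tend to 2 as well.

*3) $\lambda_0=\infty$ and $\beta_0<\infty$.* We show that all quantities are asymptotic to $\psi(\beta_0)/\sqrt\lambda$. Fix $\sigma>0$. Uniformly in $\theta\geq 0$,
$$\log\mathbb E_\theta e^{\sigma|Y-\theta|/\sqrt\lambda}\le\Lambda(\sigma\sqrt{\theta/\lambda})+o(1)(1+\theta/\lambda).\tag{13}$$
For large $\theta/\lambda$ this follows from $\mathbb E_\theta e^{t|Y-\theta|}\le2\exp(\theta(e^t-1-t))$. For bounded $\theta/\lambda$ it follows from the central limit theorem, with the same bound supplying uniform integrability.

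The function $z\mapsto\Lambda(\sigma\sqrt z)$ is concave. So the average of (13) over any law with mean $\lambda$ is at most $\Lambda(\sigma)+o(1)$. The variational formula for relative entropy now gives, on $\mathcal P(\lambda,\beta)$,
$$m\le\mathbb E|\Theta-Y|\le\sqrt\lambda\,(\beta+\Lambda(\sigma)+o(1))/\sigma.$$
Optimizing $\sigma$ bounds $\rho$.

For the ML estimator, shorten or extend the sample to an independent $\mathrm{Poi}(n)$ length $M$. The counts become independent Poisson variables, and they change by $|M-n|$ in total. This change has mean at most $\sqrt n=o(K\sqrt\lambda)$, and it is at most $2\sqrt n$ with probability at least $3/4$. By (13) and Chernoff's bound, for fixed $z$,
$$\Pr[L_1(\hat P_0,P)>z/\sqrt\lambda]\le\tfrac43\exp\big(-K(\sigma z-\Lambda(\sigma)-o(1))\big).$$
For $z>\psi(\beta_0)$ and suitable $\sigma$, this is eventually below $\delta$. Jensen's inequality, followed by $\sigma\to0$, bounds the expected error by $(c+o(1))/\sqrt\lambda$.

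For the lower bounds put $\mu=\lceil(1+\eta)\lambda\rceil$. If $\beta_0=0$, use Lemma 5 with $a=\eta\mu$. Then $m\ge(c-o(1))\sqrt{\mu/(1+\eta)}$ and $\mathrm{Var}\,\Theta=\mu/\eta$, so Lemma 4 applies.

If $\beta_0>0$, tilt the law of $Z$ by $e^{\sigma|z|}$ and truncate it. This gives a symmetric $Z'$ with a density on some $[-A_0,A_0]$, with $D(Z'\|Z)<\beta_0$, and with $\mathbb E|Z'|$ as close to $\psi(\beta_0)$ as we wish. Let $Y$ be independent of $Z'$ and uniform on the integers within $A\sqrt\mu$ of $\mu$. Put
$$\Theta=Y+\sqrt\mu Z',\qquad B=I(Z'>0).$$
Then $m\ge\sqrt\mu\,\mathbb E|Z'|$. Writing $h$ for differential entropy,
$$H(Y|\Theta)=H(Y)-h(\Theta)+h(\sqrt\mu Z')\ge h(\sqrt\mu Z')-\log(1+A_0/A)-o(1).$$
Stirling's formula gives $-\log\mathrm{poi}(Y;\Theta)=\frac12\log(2\pi\mu)+\frac12Z'^2+o(1)$, uniformly. Hence
$$J\le D(Z'\|Z)+\log(1+A_0/A)+o(1).$$
For $A$ large and $\eta$ small, Lemma 4 applies. In both cases we finally let $\eta\to0$.

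*4) $\lambda_0=\beta_0=\infty$.* Lemma 3 and the concavity of $V$ give $\rho\sim V(\beta/\lambda)$, which is (3). We have $L_1(\hat P_0,P)=2\max_S(P(S)-\hat P_0(S))$. As in [4], Chernoff's bound and a union bound over the $2^K$ sets give $r_\delta(\hat P_0)\le V((\beta+\log2)/\lambda)$.

For the lower bound, apply Lemma 4 to the pair (8) with mean $\mu=(1+\eta)\lambda$ and $\mu\,\mathrm{kl}(\tau\|\tau')\le(1-\eta)\beta$. If $\beta/\lambda\to0$, take $\tau=1/2$ and equality in this constraint. Otherwise take fixed, nearly optimal $\tau,\tau'\in(0,1)$. In both cases $(\Theta-\mu)/m$ is bounded. Letting $\eta\to0$ completes the proof of Theorem 1. ∎

*Proof of Corollary 1:* By Lemma 3, $\lambda^*$ exists, is unique, and is bounded away from zero. Fix a small $\eta>0$. We claim that $\rho((1+\eta)\lambda^*,\beta)/\epsilon$ stays below 1 and $\rho((1-\eta)\lambda^*,\beta)/\epsilon$ stays above 1, both by a fixed margin.

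Along a subsequence with $\lambda^*$ bounded, $\beta$ is bounded too, and the claim follows from part 3 of Lemma 3. Along a subsequence with $\lambda^*\to\infty$ it follows from (3), where the argument of $V$ is bounded. Theorem 1 now gives $n^*\sim K\lambda^*$. If $\epsilon\to0$, then $\lambda^*\to\infty$, and (3) gives $\epsilon^2\sim\psi(\beta)^2/\lambda^*$. ∎

### E. Proof of Theorem 3

Write $\rho=\rho(\lambda,0)$. Let $\tau$ be a limit point as in part 2 of Lemma 3. If a maximizer is already given, take its own $\tau$ from Lemma 1. Define
$$\ell(z)=2z_+-2\tau z,\qquad f_d(\theta)=\mathbb E_\theta\,\ell(\theta-d(Y)),\qquad b(G)=\inf_d\int f_d\,dG.$$
The infimum is attained at conditional $(1-\tau)$-quantiles. As in Lemma 1, it equals the largest $2\,\mathrm{Cov}(B,\Theta)$ with $\Pr[B=1]=\tau$.

Let $\mathcal G$ be the weakly compact set of laws on $[0,\infty)$ with mean at most $\lambda$. Then $\sup_{\mathcal G}b=\lambda\rho$. Here we use that $\lambda\rho$ is nondecreasing, and that a small change of $\tau$ changes $\ell$ by a factor close to 1.

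By (9) with $Y'=Y$, the infimum may be restricted to rules with $d(y)=y$ for all large $y$. For these, $f_d$ is continuous and $O(1+\sqrt\theta)$, so $\int f_d\,dG$ is continuous on $\mathcal G$. Thus $b$ is upper semicontinuous and has a maximizer. Let $G^*$ be any maximizer.

The minimax theorem gives rules $d_k$ with $\sup_{\mathcal G}\int f_{d_k}dG\to\lambda\rho$. Testing with the point mass at $\lambda$ shows that they are pointwise bounded. By Fatou's lemma, a subsequential limit $d$ satisfies $\int f_d\,dG\le\lambda\rho$ on $\mathcal G$, with equality at $G^*$. A supporting line of the concave envelope of $f_d$ gives
$$f_d(\theta)\le u+v\theta,\qquad u,v\ge0,\qquad u+v\lambda=\lambda\rho.$$
By Lemma 5, $f_d$ is unbounded, so $v>0$. Hence $G^*$ has mean $\lambda$ and attains (2). It is carried by the set where $f_d(\theta)=u+v\theta$, and each $d(y)$ is a posterior $(1-\tau)$-quantile under $G^*$.

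Passing from $y$ to $y+1$ strictly lowers the posterior distribution function wherever it lies in $(0,1)$. So $d$ is nondecreasing. If $d$ were bounded, we would have $\rho\ge v\ge2(1-\tau)$, contradicting $\tau'<1$. Therefore $d(y)\to\infty$, and $G^*$ has unbounded support.

Put $d(-1)=0$. For $k\ge-1$ and $\theta\ge d(k)$,
$$f_d(\theta)=F_k(\theta)+2\sum_{y>k}\mathrm{poi}(y;\theta)(\theta-d(y))_+,$$
where
$$F_k(\theta)=2\tau(\mathbb E_\theta d(Y)-\theta)+2\sum_{y\le k}\mathrm{poi}(y;\theta)(\theta-d(y))$$
is entire. Suppose $[d(k),d(k+1)]$ contains infinitely many points with $f_d=u+v\theta$. Then $F_k\equiv u+v\theta$, so $f_d>u+v\theta$ beyond $d(k+1)$, a contradiction. Thus the support of $G^*$ is locally finite.

Finally, multiplying all weights by $1+\eta$ does not change the prior. The proof of Lemma 4 therefore bounds the lower limit of its Bayes risk below by $m(\Theta,Y')/\lambda$, where $Y'\sim\mathrm{Poi}((1+\eta)\Theta)$. We can couple so that $\Pr[Y\ne Y']\le\eta\lambda$. By (10), letting $\eta\to0$ and then $T\to\infty$ gives the lower bound $\rho$. Theorem 1 gives the upper bound. ∎

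### F. Proof of Theorem 4

For $s\in[0,1]$ let
$$d_s(y)=(1-s)y+s\lambda,\qquad \rho_s=\frac1\lambda\sup_{\mathcal P(\lambda,\beta)}\mathbb E|\Theta-d_s(Y)|\ \ge\ \rho=\rho(\lambda,\beta).$$
If $Ka/(n+Ka)\to s$, then $\liminf r_\delta(\hat P_a)\ge\rho_s$. To see this, pad a pair with $2\lambda$ at weight $\eta$ and run the experiment of Lemma 4. Under $\mathbb Q$, both $\sum|N_x-Y_x|$ and $\sum|np(x)-\Theta_x|$ are $(\eta+o(1))n$ in probability. So the error is at least
$$(1-\eta)\,\mathbb E|\Theta-d_s(Y)|/\lambda-2\eta-o(1),$$
where the expectation refers to the original pair. The change of measure applies as before. For $\beta=0$ this also bounds the expected error.

Since $\rho_s$ is 2-Lipschitz in $s$, it suffices to prove $\rho_s>\rho$ for each $s$. Suppose that $\rho_s=\rho$. Taking $J=0$, with $\Theta=\lambda/q$ with probability $q\to0$ and $\Theta=0$ otherwise, gives
$$\rho_s\ge2s.\tag{14}$$
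Hence $s<1$.

*1) A limiting triple.* Take triples approaching the supremum (2). They are tight, so we may assume that they converge weakly to a triple $(B,\Theta,Y)$. It has $\tau>0$ by Lemma 3. By (4), the sequence also approaches the supremum defining $\rho_s$, and the slack in (4) tends to zero. Thus, almost surely in the limit,
$$\Theta\ge d_s(Y)\quad\text{on }\{B=1\}.\tag{15}$$

*2) Multipliers.* There are constants with $u+(v+w)\lambda+\kappa\beta=\lambda\rho$ such that
$$\mathbb E|\Theta'-d_s(Y')|\le u+v\,\mathbb E\Theta'+w\,\mathbb EY'+\kappa J(\Theta',Y').\tag{16}$$
If $\beta=0$, this is asserted for all pairs with $J=0$. Take $w=\kappa=0$ and a supporting line of the concave envelope of $f(\theta)=\mathbb E_\theta|\theta-d_s(Y)|$. In this case let $Q_\theta=\mathrm{Poi}(\theta)$.

If $\beta>0$, it is asserted for all pairs with finite $J$. The supremum of the left side is a concave function of the two means and the bound on $J$. It is finite near $(\lambda,\lambda,\beta)$, and we take a supergradient there. We have $\kappa>0$, since otherwise $\rho(\lambda,b)\le\rho<2$ for all $b$. Put
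$$f(\theta)=\kappa\log\mathbb E_\theta\exp\big((|\theta-d_s(Y)|-wY)/\kappa\big),$$
and let $Q_\theta$ be the corresponding tilt of $\mathrm{Poi}(\theta)$. Applying (16) to $\Theta'=\theta$ and $Y'\sim Q_\theta$ gives $f(\theta)\le u+v\theta$.

In both cases, every pair in $\mathcal P(\lambda,\beta)$ satisfies
$$\mathbb E[u+v\Theta'-f(\Theta')]+\kappa\,\mathbb ED(P_{Y'|\Theta'}\|Q_{\Theta'})\le\lambda\rho-\mathbb E|\Theta'-d_s(Y')|.$$
The right side tends to zero along our sequence, and $f$ and $Q_\theta$ are continuous in $\theta$. So in the limit $Y$ has conditional law $Q_\Theta$, and $\Theta$ lies in $\mathcal C=\{\theta:f(\theta)=u+v\theta\}$.

*3) The set $\mathcal C$ is unbounded.* If $\Pr[\Theta>0]>0$, then $Y$ takes every value with positive probability. Since $B$ is independent of $Y$, (15) makes $\Theta$ unbounded.

Otherwise $\Theta=Y=0$. Then (15) gives $s=0$, and $u=f(0)=0$. Apply (16) with $\Theta'=\theta\to0$ and $J=0$. Its left side is $2\theta e^{-\theta}$, so $v+w\ge2$. This gives $\rho\ge2$, which is false.

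*4) The set $\mathcal C$ is bounded.* First let $\beta=0$. If $s=0$, then $f(\theta)\sim c\sqrt\theta$, which cannot meet a line at arbitrarily large points. If $s>0$, then $f(\theta)=s(\theta-\lambda)+o(1)$. An unbounded $\mathcal C$ would force $u+v\theta\equiv s(\theta-\lambda)$, and so $\rho=0$.

Now let $\beta>0$. Replace $|\theta-d_s(Y)|$ by $\pm(d_s(Y)-\theta)$ in the definition of $f$. This gives affine functions $f_\pm$ with slopes
$$v_\pm=\kappa\big(e^{(\pm(1-s)-w)/\kappa}-1\big)\mp1 .$$
For $\theta>s\lambda$ both signs of $d_s(Y)-\theta$ occur, so
$$\max(f_+,f_-)<f<\bar f:=\kappa\log(e^{f_+/\kappa}+e^{f_-/\kappa}).$$
If $v_+\ne v_-$, then $f$ approaches the steeper line strictly from above. If $v_+=v_-$, then $\bar f$ is affine with slope $\kappa(e^{-w/\kappa}\cosh((1-s)/\kappa)-1)$. In that case
$$e^{\bar f/\kappa}-e^{f/\kappa}\le\exp(\theta(e^{-w/\kappa}-1))=o(e^{\bar f/\kappa}),$$
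so $f$ approaches $\bar f$ strictly from below.

In either case $f$ has an affine asymptote that it does not meet for large $\theta$. An unbounded $\mathcal C$ would force $u+v\theta$ to be that asymptote, which is impossible. Steps 3 and 4 contradict each other, and so $\rho_s>\rho$. ∎

### G. Proof of Theorem 5

Here $\beta=0$. With $s=a/(a+\lambda)$, the worst-case expected error of $\hat P_a$ tends to $\rho_s$. The lower bound was shown in III-F. The upper bound follows by changing the sample length to an independent $\mathrm{Poi}(\lambda K)$ variable, which alters the expected error by $o(1)$.

*1) Lower bounds.* Lemma 5 with shape $\sqrt\lambda/2$ gives $\lambda\rho\ge c\sqrt\lambda-c/2-o(1)$. Also
$$\mathbb E_\theta|Y-\theta|=2\theta\,\mathrm{poi}(\lfloor\theta\rfloor;\theta)=c\sqrt\theta+O(\theta^{-1/2}).\tag{17}$$
The choice $\Theta=\lambda$ and (14) give $\lambda\rho_s\ge\max\{2s\lambda,(1-s)c\sqrt\lambda\}-o(1)$. This maximum is smallest at $a=c\sqrt\lambda/2=\sqrt{\lambda/(2\pi)}$. All the lower bounds in the theorem follow.

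*2) A normal approximation.* The Berry–Esseen theorem, in its uniform and $L_1$ forms [18], compares the distribution functions of $\mathrm{Poi}(\theta)$ and $\theta+\sqrt\theta Z$. They differ by $O(\theta^{-1/2})$ uniformly and by $O(1)$ in $L_1$. Together with (17) this gives
$$\mathbb E_\theta|Y-\theta+t|=\mathbb E|\sqrt\theta Z+t|+O\big(\min\{1,(1+|t|)/\sqrt\theta\}\big).\tag{18}$$
From now on put $x=\theta/\lambda$ and $T(x)=c\sqrt\lambda(1+x)/2$. We have $\mathbb E|Z+z|\le c(1+z^2/2)$ and
$$T(x)-c\sqrt\theta=\frac{c\sqrt\lambda\,(x-1)^2}{2(1+\sqrt x)^2}.\tag{19}$$
So for each $\alpha\in(0,1/2)$ there are $\eta_0,c_1>0$ such that
$$\mathbb E_\theta|Y-\theta+t|\le T(x)-c_1\sqrt\lambda(x-1)^2+o(1)\tag{20}$$
whenever $|x-1|\le\eta_0$ and $|t|\le\alpha\sqrt\lambda|x-1|+O(1)$. Error terms of order $|x-1|$ have been absorbed by the last two terms.

The average of $T$ under any law with mean $\lambda$ is $c\sqrt\lambda$. It therefore suffices to bound the risk at $\theta$ by $(1-s)T(x)+o(1)$, uniformly in $\theta$, with the appropriate $s$.

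*3) Dirichlet priors.* The risk of $d_s$ is $(1-s)\mathbb E_\theta|Y-\theta+t|$ with $t=a(1-x)$. For fixed $a$, the required bound follows from (20) near $x=1$, and from (18) and (19) elsewhere.

For $a=c\sqrt\lambda/2$ we have $T^2=t^2+c^2\theta$. Near $x=1$ use (20), since $c/2<1/2$. For $x$ small or large enough use
$$\mathbb E_\theta|Y-\theta+t|-|t|\le\frac{2(\theta+3\theta^2)}{|t|^3}\le c\sqrt\lambda\min(1,x)=T-|t|.$$
On the remaining compact set use (18) and the inequality $(\mathbb E|Z+z|)^2<z^2+c^2$ for $z\ne0$. For $|z|\le3/2$ this inequality follows from the quadratic bound above. For $|z|>3/2$ it follows from $\mathbb E|Z+z|\le|z|+2\Phi'(z)/(1+z^2)$.

*4) The minimax error.* Fix $\alpha\in(0,1/2)$ and a pair in $\mathcal P(\lambda,0)$. Put $s=\alpha/\sqrt\lambda$ and $\zeta=\mathbb E(\sqrt{\Theta/\lambda}-1)^2$. The rule $d(y)=y$ gives $m\le c\sqrt\lambda(1-\zeta/2)+O(1)$. We may therefore assume $\zeta=O(\lambda^{-1/2})$.

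For a small $\eta\le\eta_0$, let $\chi(x)$ be $x-1$ clipped to $[-\eta,\eta]$, and use
$$d(y)=y-\alpha\sqrt\lambda\,\big(\chi(y/\lambda)-\mathbb E\chi(Y/\lambda)\big).$$
This rule is admissible for large $\lambda$. Since $|\chi(x)-(x-1)|\le C_\eta(\sqrt x-1)^2$, we have $\mathbb E\chi(Y/\lambda)=O(\zeta+1/\lambda)=O(\lambda^{-1/2})$. There are three ranges of $x$.

- If $|x-1|\le\eta/2$, clipping has an exponentially small effect. The risk is $(1-s)\mathbb E_\theta|Y-\theta+t|+o(1)$ with $t$ as in (20), and so is at most $(1-s)T+o(1)$.
- If $\eta/2<|x-1|\le\eta_0$, replacing $\chi(Y/\lambda)$ by $\chi(x)$ costs $O(1)$. Then (20) leaves a margin of order $\sqrt\lambda$.
- If $|x-1|>\eta_0$, the risk is at most $c\sqrt\theta+2\alpha\eta\sqrt\lambda+O(1)$. For small $\eta$, (19) bounds this by $(1-c_2)T$ with a fixed $c_2>0$.

Hence $\lambda\rho\le c\sqrt\lambda-c\alpha+o(1)$. Letting $\alpha\to1/2$ completes the proof. ∎

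## References

[1] S. Schober, "Some worst-case bounds for Bayesian estimators of discrete distributions," in *Proc. IEEE ISIT*, 2013.

[2] S. Trybula, "Some problems of simultaneous minimax estimation," *Ann. Math. Statist.*, vol. 29, 1958.

[3] C. L. Canonne, "A short note on learning discrete distributions," arXiv:2002.11457, 2020.

[4] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger, "Inequalities for the $L_1$ deviation of the empirical distribution," HP Labs Tech. Rep. HPL-2003-97, 2003.

[5] D. Berend, P. Harremoës, and A. Kontorovich, "Minimum KL-divergence on complements of $L_1$ balls," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[6] Y. Han, J. Jiao, and T. Weissman, "Minimax estimation of discrete distributions under $\ell_1$ loss," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[7] S. Kamath, A. Orlitsky, D. Pichapati, and A. T. Suresh, "On learning distributions from their samples," in *Proc. COLT*, 2015.

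[8] G. Valiant and P. Valiant, "Instance optimal learning of discrete distributions," in *Proc. ACM STOC*, 2016.

[9] D. L. Donoho and I. M. Johnstone, "Minimax risk over $\ell_p$-balls for $\ell_q$-error," *Probab. Theory Related Fields*, vol. 99, 1994.

[10] L. Paninski, "Variational minimax estimation of discrete distributions under KL loss," in *Adv. Neural Inf. Process. Syst.*, vol. 17, 2004.

[11] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, 1984.

[12] J. Acharya, H. Das, A. Orlitsky, and A. T. Suresh, "A unified maximum likelihood approach for optimal distribution property estimation," arXiv:1611.02960, 2016.

[13] K. Marton, "Error exponent for source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[14] M. N. Ghosh, "Uniform approximation of minimax point estimates," *Ann. Math. Statist.*, vol. 35, 1964.

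[15] A. A. Fedotov, P. Harremoës, and F. Topsøe, "Refinements of Pinsker's inequality," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[16] K. Fan, "Minimax theorems," *Proc. Nat. Acad. Sci. USA*, vol. 39, 1953.

[17] J. Chen and H. Rubin, "Bounds for the difference between median and mean of gamma and Poisson distributions," *Statist. Probab. Lett.*, vol. 4, 1986.

[18] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method*. Springer, 2011.
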